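\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\A}{\mathcal A}
\newcommand{\V}{\mathcal V}
\newcommand{\hs}{\hat\sigma}
\newcommand{\tr}{\operatorname{tr}}
\allowdisplaybreaks

\title{\bf Sharp Selection of Invalid Instruments for Two-Sample Mendelian
Randomization with Unknown Linkage Disequilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mendelian randomization (MR) estimates a causal effect from genetic
associations, and pleiotropic variants can bias the estimate. Qasim, Wang and
Bhatt (2026) proved that an adaptive lasso finds these variants from summary
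data when the variants are independent, fixed in number and mostly valid. We
obtain selection consistency for a growing number of correlated variants under
a plurality condition. Their correlation matrix is unknown and is observed only
through a reference panel, which may contain fewer individuals than there are
variants. With $J$ variants, of which $s$ are invalid, and a Gaussian panel of
size $m$, the minimax threshold for the adjusted pleiotropic signal is
$(\sqrt{2\log J}+\sqrt{2\log s})\sqrt{v+h/m}$. Here $v$ is the sampling
variance of a summary residual and $h$ is the variance due to all direct
effects. A penalized procedure succeeds above this threshold without knowing
$s$, $h$ or the causal effect, and every procedure fails below it. This
determines the required panel size, including its leading constant. The
post-selection estimator has the oracle property and gives asymptotically
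correct confidence intervals. When a fixed fraction of the variants is invalid,
the threshold is attained in polynomial time.
\end{abstract}

\section{Introduction}

In Mendelian randomization (MR), inherited variants serve as instruments for an
exposure. The inputs are usually marginal associations published by genome-wide
association studies (GWASs). A variant with a direct, or pleiotropic, effect on
the outcome is an invalid instrument, and the analyst seldom knows which
variants these are.

One remedy is to select them from the data. For individual-level data,
\citet{kang} used the lasso, and \citet{wind} proved that an adaptive lasso is
selection consistent when most instruments are valid. \citet{guo} weakened this
majority rule to a plurality rule, and \citet{lin} allowed the number of
instruments to grow. For summary data on independent variants, \citet{xue21} and
\citet{xie} developed $\ell_0$-constrained methods. Our starting point is the
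MR-ALasso method of \citet{qasim}. Their Proposition~3.1 and Corollary~3.1 give
selection consistency and oracle equivalence for a fixed number of independent
variants. They assume a valid majority, non-overlapping samples, and direct and
exposure effects that stay away from zero.

Linkage disequilibrium (LD) changes the problem. A valid variant inherits part
of the marginal effect of any invalid variant correlated with it. Removing that
part requires the LD matrix, which is commonly estimated from a reference panel
far smaller than the GWASs. The closest MR work is that of \citet{xue23}, who
give sufficient conditions for oracle inference with correlated invalid
instruments and a reference panel; see also \citet{linpan}. To our knowledge,
the panel size needed to find the invalid instruments has not been determined.

Related questions have been studied in regression. \citet{li} found that a panel
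of size $m$ adds the explained variance divided by $m$ to the effective noise
variance, and they obtained minimax estimation rates up to constants.
\citet{frostig} studied the same inflation in testing. If the causal effect were
known, our model would be a sparse discriminant problem, for which \citet{kolar}
gave selection guarantees up to constants. The factor
$\sqrt{2\log J}+\sqrt{2\log s}$ is familiar from exact recovery in the Gaussian
sequence model \citep{butucea,gao}.

This paper extends the conclusions of \citet{qasim} to unknown LD, overlapping
GWASs, a growing number of variants, a plurality condition and vanishing direct
effects. We use a different selector, called MR-Panel, and prove that its
signal requirement is minimax optimal, including the constant. Two difficulties
arise when the panel is small. The sample LD matrix is singular while the
exposure effects are dense, so ratio estimates are unavailable. In addition, a
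union bound over competing models loses the constant. We handle the first with
an adjusted heterogeneity statistic and the second with a counting lemma for
projections.

Section~\ref{sec:model} sets out the model. Section~\ref{sec:method} defines the
procedure and states the results, and Section~\ref{sec:disc} discusses their
scope. All proofs are collected in the Supplementary Materials.

\section{Two-Sample Framework with Correlated Variants}\label{sec:model}

Let $Z\in\mathbb R^J$ be a vector of standardized genotypes with positive
definite correlation matrix $R$. The exposure and outcome satisfy
\[
X=Z^\top\beta_X+\varepsilon_X,\qquad Y=\theta X+Z^\top\alpha+\varepsilon_Y .
\]
The errors are independent of $Z$ and may share an unobserved confounder. The
causal effect is $\theta$, and the joint effects on the outcome are
$\beta_Y=\theta\beta_X+\alpha$. Write $\A=\{j:\alpha_j\ne0\}$, $\V=\A^c$ and
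$s=|\A|$. For disjoint sets $K$ and $S$, put
$R_{K|S}=R_{KK}-R_{KS}R_{SS}^{-1}R_{SK}$, and similarly for other matrices.

\subsection{Summary statistics and reference panel}

\begin{assumption}\label{as:data}
The marginal associations $(\hat b_X,\hat b_Y)$ are jointly normal with means
$(R\beta_X,R\beta_Y)$ and covariance $\Omega\otimes R$, where $\Omega$ is a
known positive definite $2\times2$ matrix. Independently, we observe
$W=\sum_{i=1}^m z_iz_i^\top$, where the $z_i$ are independent $N(0,R)$ vectors.
The matrix $R$ is unknown.
\end{assumption}

This is the usual normal model for correlated summary statistics \citep{zhu}.
The entries $\Omega_{XX}$ and $\Omega_{YY}$ are inversely proportional to the
GWAS sample sizes, and $\Omega_{XY}$ represents sample overlap. For a trial
value $t$ of the causal effect, define
\[
b(t)=\hat b_Y-t\hat b_X,\qquad v(t)=\Omega_{YY}-2t\Omega_{XY}+t^2\Omega_{XX}.
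\]
Then $b(\theta)\sim N(R\alpha,v(\theta)R)$. A method that fits one intercept to
each marginal association therefore targets $R\alpha$, whose support can be much
larger than $\A$.

\subsection{Signal and noise under linkage disequilibrium}

The results involve three quantities:
\begin{equation}\label{eq:tau}
h=\alpha^\top R\alpha,\qquad
\sigma^2=v(\theta)+\frac hm,\qquad
\tau^2=\min_{\emptyset\ne K\subseteq\A}
\frac{\alpha_K^\top R_{K|K^c}\,\alpha_K}{|K|}.
\end{equation}
The noise variance $\sigma^2$ has a GWAS term and a panel term. The signal
$\tau$ measures the part of the direct effects that other variants cannot tag.
It is a version of the identifiability margin of \citet{gzf}. We always have
$\tau^2\ge\lambda_{\min}(R)\min_{j\in\A}\alpha_j^2$, with equality if $R=I$, and
$h\ge s\tau^2$.

\section{Panel-Adjusted Penalized Mendelian Randomization}\label{sec:method}

For a candidate invalid set $S$ with $|S|\le m$, define the adjusted residual
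and its scale by
\begin{equation}\label{eq:res}
r_S(t)=b_{S^c}(t)-W_{S^cS}W_{SS}^{-1}b_S(t),\qquad
\hs_S^2(t)=v(t)+b_S(t)^\top W_{SS}^{-1}b_S(t).
\end{equation}
Given tuning parameters $\Lambda$ and $\eta$, let
$\mathcal S=\{S:|S|\le m/\Lambda\}$. MR-Panel has two steps.

First, find a smallest $S\in\mathcal S$ for which some $t\in\mathbb R$ satisfies
\begin{equation}\label{eq:pilot}
\|r_S(t)\|^2\le\sqrt\Lambda\,J\,\hs_S^2(t),
\end{equation}
and let $\tilde\theta$ be any such $t$. If there is none, set $\tilde\theta=0$.
This is downward testing \citep{andrews} with a Cochran-type statistic. Second,
select
\begin{equation}\label{eq:select}
\widehat\A\in\arg\max_{S\in\mathcal S}
\Bigl\{m\log\hs_S^2(\tilde\theta)-2(1+\eta)\Lambda|S|\Bigr\}.
\end{equation}
For nested sets, differences of the first term are a form of the statistic for
additional information of \citet{rao}. The penalty is of the risk inflation type
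\citep{foster}. Neither step inverts $W$ unless $J\le m/\Lambda$.

\subsection{Tuning parameters}

We consider sequences of models in which $J$, $m$, $\Omega$ and all parameters
may vary. The number $\eta\in(0,1]$ is fixed, and
\begin{equation}\label{eq:tune}
\Lambda\to\infty,\qquad \log J\le\Lambda\le m .
\end{equation}
When $J\to\infty$ we take $\Lambda=\log J$. When $J$ is fixed, $\Lambda$ may
diverge as slowly as desired.

\subsection{A sharp selection consistency result}

Adjust the exposure associations for the invalid variants by setting
$\gamma_\A=R_{\A\A}^{-1}(R\beta_X)_\A$ and $\gamma_\V=R_{\V|\A}\beta_{X,\V}$.
Let $g=\max(\|\beta_X\|_\infty,\|\gamma\|_\infty)$. If $R=I$, then
$\gamma=\beta_X$.

\begin{assumption}\label{as:par}
For a fixed constant $M\ge1$, which the procedure does not use:

(i) the eigenvalues of $R$ lie in $[1/M,M]$;

(ii) $\sum_{j\notin S}(\alpha_j-t\beta_{Xj})^2\ge t^2Jg^2/M$ for all
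$t\in\mathbb R$ and all $S$ with $|S|\le s$;

(iii) $g^2/\Omega_{XX}\ge\Lambda/M$.
\end{assumption}

Part (i) imposes no sparsity or irrepresentable condition on $R$. Part (ii) is a
quantitative plurality rule. For fixed parameters with all $\beta_{Xj}\ne0$, it
holds for some $M$ exactly when $\beta_{X,S^c}$ is not a multiple of
$\alpha_{S^c}$ for any $|S|\le s$. Equivalently, every nonzero value of
$\alpha_j/\beta_{Xj}$ occurs fewer than $|\V|$ times. For growing $J$, it
suffices that $2s+cJ$ variants have $|\beta_{Xj}|\ge cg$ for a constant $c>0$;
the rest may be irrelevant. Part (iii) asks that the strongest instruments have
$F$-statistics of order at least $\Lambda$.

\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{as:data} and~\ref{as:par} and
condition~\eqref{eq:tune} hold. If $s=0$ or
\begin{equation}\label{eq:signal}
\tau\ge\Bigl\{(1+\eta)\sqrt{2\Lambda}+\sqrt{2\log s}\Bigr\}
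\sqrt{v(\theta)+\frac hm},
\end{equation}
then $P(\widehat\A=\A)\to1$.
\end{theorem}

Section~\ref{pf:upper} contains the proof. Since the theorem holds along every
sequence, the convergence is uniform over the parameters that satisfy its
conditions.

The setting of \citet{qasim} is covered as follows. There $R=I$ is known, the
parameters are fixed, and the sampling variances are $O(1/n)$. Unequal variances
can be equalized by adding independent normal noise, and a panel of size $m=n$
can be simulated. With $\Lambda=\log n$, their majority and relevance conditions
imply Assumption~\ref{as:par}, and the right side of \eqref{eq:signal} tends to
zero. So $\A$ is recovered, and inverse variance weighting on $\widehat\A^c$
equals its oracle version with probability tending to one.

The next result shows that \eqref{eq:signal} cannot be improved. Given
$J,m,\Omega,\theta$, let $\mathcal P(s_0,\tau_0,h_0)$ consist of all
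$(R,\beta_X,\alpha)$ with $1\le s\le s_0$, $\tau\ge\tau_0$ and $h\le h_0$ that
satisfy Assumption~\ref{as:par} with $\Lambda=\log J$.

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{as:data} hold, with $M\ge48$, $J\to\infty$, $2\le s_0\le J$,
$h_0\ge s_0\tau_0^2$ and $h_0/\tau_0^2\to\infty$. If, for a fixed
$\eta\in(0,1)$,
\[
0<\tau_0\le(1-\eta)\Bigl\{\sqrt{2\log J}+\sqrt{2\log s_0}\Bigr\}
\sqrt{v(\theta)+\frac{h_0}m},
\]
then
\[
\inf_{\widehat\A}\ \sup_{\mathcal P(s_0,\tau_0,h_0)}P(\widehat\A\ne\A)\to1,
\]
where the infimum is over all selectors, including those that know $\theta$.
\end{theorem}

Section~\ref{pf:lower} contains the proof. It uses only matrices with
$\|R-I\|_{\rm op}\to0$, so approximate independence alone does not remove the
panel term.

Suppose now that the GWASs are large, in the sense that
$v(\theta)\log J=o(\tau_0^2)$. Solving the two thresholds for $m$ gives the
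critical panel size
\begin{equation}\label{eq:mstar}
m^*=\frac{h_0}{\tau_0^2}\Bigl(\sqrt{2\log J}+\sqrt{2\log s_0}\Bigr)^2 .
\end{equation}
For every fixed $\epsilon>0$, the minimax error over the classes in
Theorem~\ref{thm:lower} tends to zero if $m\ge(1+\epsilon)m^*$ and to one if
$m\le(1-\epsilon)m^*$. For example, let $h_0=s_0\tau_0^2$ and $s_0\to\infty$. If
$s_0=J^{o(1)}$, then $m^*\sim2s_0\log J$, which is much smaller than $J$. If
$s_0\asymp J$, then $m^*\sim8s_0\log J$.

\subsection{Computation with a large panel}

The searches in \eqref{eq:pilot} and \eqref{eq:select} are combinatorial. They
can be avoided when $m\ge J\Lambda/M$. Condition \eqref{eq:signal} forces
$m\ge2s\Lambda$, so this inequality is automatic when $s\ge J/M$.

Put $\hat\alpha(t)=mW^{-1}b(t)$, and write $\hs(t)$ for $\hs_S(t)$ with
$S=\{1,\dots,J\}$. Find a smallest $S$ for which some $t$ satisfies
$\|\hat\alpha_{S^c}(t)\|^2\le\sqrt\Lambda J\hs^2(t)$, and let $\check\theta$ be
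such a $t$. Then test one variant at a time, as \citet{fuji} do in discriminant
analysis:
\[
\check\A=\bigl\{j:\hat\alpha_j(\check\theta)^2>
2(1+\eta)\Lambda\,m(W^{-1})_{jj}\,\hs^2(\check\theta)\bigr\}.
\]

\begin{proposition}\label{prop:fast}
The set $\check\A$ can be computed with polynomially many arithmetic operations.
Under the conditions of Theorem~\ref{thm:upper}, if $m\ge J\Lambda/M$, then
$P(\check\A=\A)\to1$.
\end{proposition}

Section~\ref{pf:fast} contains the proof.

\subsection{Inference after selection}

Write $r_S(t)=r_{Y,S}-t\,r_{X,S}$ and $\hat\Sigma_S=W_{S^c|S}/(m-|S|)$. Let
$\hat\theta_S$ be the stationary point of the quadratic
$\|r_S(t)\|^2-\tr(\hat\Sigma_S)\hs_S^2(t)$, and put
\[
\mathrm{SE}_S^2=\hs_S^2(\hat\theta_S)\,
\frac{r_{X,S}^\top\hat\Sigma_S\,r_{X,S}}{\|r_{X,S}\|^4}.
\]
The subtracted term follows the debiased estimator of \citet{ye}. Here it
corrects for error from the panel as well as from the GWASs.

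\begin{corollary}\label{cor:oracle}
Under the conditions of Theorem~\ref{thm:upper},
$P(\hat\theta_{\widehat\A}=\hat\theta_\A)\to1$. Moreover,
\[
\frac{\hat\theta_{\widehat\A}-\theta}{\mathrm{SE}_{\widehat\A}}
\xrightarrow{d}N(0,1),\qquad
\mathrm{SE}_{\widehat\A}^2=\{1+o_p(1)\}\Bigl\{v(\theta)+\frac hm\Bigr\}
\frac{\gamma_\V^\top R_{\V|\A}\gamma_\V}{\|\gamma_\V\|^4}.
\]
The same holds for $\check\A$ under the conditions of
Proposition~\ref{prop:fast}.
\end{corollary}

Section~\ref{pf:oracle} contains the proof.

\section{Discussion}\label{sec:disc}

Selection consistency and the oracle property survive when the variants are many
and correlated and only a plurality is valid. The minimax price of estimating
the LD matrix is that $v(\theta)$ becomes $v(\theta)+h/m$. Larger GWASs do not
reduce the second term, and large direct effects make small ones harder to find.
On the other hand, $h$ involves only the direct effects, so dense exposure
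effects do not force $m$ to exceed $J$.

The results are asymptotic, and we report no numerical study. The panel is
modelled as Gaussian and drawn from the GWAS population. The lower bound is a
worst case over LD matrices, and exact prior knowledge of independent blocks may
lower the threshold. The intervals from Corollary~\ref{cor:oracle} rely on the
separation in \eqref{eq:signal}. Finally, we do not know whether the sharp
constant can be attained in polynomial time when $m<J$.

\appendix
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}
\section*{Supplementary Materials}

\section{Properties of the MR-Panel criterion}

We use three standard facts.
\begin{itemize}
\item[(F1)] For $x>0$, $P(\sqrt{\chi^2_p}>\sqrt p+\sqrt{2x})\le e^{-x}$ and
$P(|\chi_p^2-p|>2\sqrt{px}+2x)\le2e^{-x}$ \citep{lm}. For $0<c<1$, the Chernoff
bound gives $P(\chi_p^2\le cp)\le(ec)^{p/2}$.
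\item[(F2)] For $p\le m$, all singular values of an $m\times p$ standard normal
matrix lie within $\sqrt p+x$ of $\sqrt m$, with probability at least
$1-2e^{-x^2/2}$ \citep[Theorem II.13]{ds}.
\item[(F3)] For $|S|<m$, $W_{S^c|S}$ is Wishart with $m-|S|$ degrees of freedom
and scale $R_{S^c|S}$, independently of $(W_{SS},W_{S^cS})$. Given $W_{SS}$, for
a fixed matrix $B$, the matrix $W_{S^cS}W_{SS}^{-1}B$ is normal with mean
$R_{S^cS}R_{SS}^{-1}B$ and covariance $(B^\top W_{SS}^{-1}B)\otimes R_{S^c|S}$.
These regression identities do not require $m\ge J$. If $W_0$ is a $p\times p$
standard Wishart matrix with $\nu\ge p$ degrees of freedom and $a\ne0$ is fixed,
then $\|a\|^2/(a^\top W_0^{-1}a)\sim\chi^2_{\nu-p+1}$. See
\citet[Section 3.2]{muir}.
\end{itemize}

For a subspace $E\subseteq\mathbb R^J$, let $P_E$ be the orthogonal projection
and $P_E^\perp=I-P_E$. Let $E_S$ be the span of the columns of $R^{1/2}$ indexed
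by $S$. We abbreviate the subscript $E_S$ to $S$.

Let $y\sim N(R\phi,vR)$ be independent of the panel, and put $f=R^{1/2}\phi$.
Write $y=R^{1/2}(f+\sqrt v\zeta_0)$ and $z_i=R^{1/2}\zeta_i$. The matrix $G$
with rows $\zeta_0^\top,\dots,\zeta_m^\top$ has independent standard normal
entries. For $\dim E\le m$, let $q_E$ be the shortest $q=(q_0,\dots,q_m)^\top$
such that
\begin{equation}\label{eq:q}
q_0=\sqrt v,\qquad P_E(f+G^\top q)=0 .
\end{equation}
Set $\hs_E=\|q_E\|$, $\bar q_E=q_E/\hs_E$ and $\xi_E=P_E^\perp G^\top\bar q_E$.
Solving this least-norm problem for $E=E_S$ gives
\begin{equation}\label{eq:qS}
\hs_S^2=v+y_S^\top W_{SS}^{-1}y_S,\qquad
R^{1/2}(f+G^\top q_S)=y-W_{\cdot S}W_{SS}^{-1}y_S ,
\end{equation}
in agreement with \eqref{eq:res}.

\begin{lemma}\label{lem:law}
Let $E\subsetneq F$ be nonrandom subspaces with $\dim F\le m$. Put
$p=\dim F-\dim E$ and $\nu=m+1-\dim F$.

(a) The vector $q_E$ is a function of $GP_E$. If $a$ is a function of $GP_E$ and
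$e\in E^\perp$ is nonrandom, then $a^\top Ge\sim N(0,\|a\|^2\|e\|^2)$ given
$GP_E$. In particular, $\xi_E$ is standard normal on $E^\perp$.

(b) We have $\langle\bar q_E,\bar q_F\rangle=\hs_E/\hs_F$ and
\begin{equation}\label{eq:inc}
\hs_F^2-\hs_E^2=\frac{\|(P_F-P_E)(f+\hs_E\xi_E)\|^2}{\chi_{E,F}},
\end{equation}
where $\chi_{E,F}\sim\chi^2_\nu$ is independent of $(P_F-P_E)\xi_E$.

(c) With probability at least $1-e^{-x}$,
\[
D^0_{E,F}:=m\log\Bigl(1+\frac{\|(P_F-P_E)\xi_E\|^2}{\chi_{E,F}}\Bigr)
\le\frac m\nu\bigl(\sqrt{2p}+\sqrt{2x}\bigr)^2 .
\]
\end{lemma}

When $E=F$ we set $D^0_{E,F}=0$.

\begin{proof}
Part (a) follows from \eqref{eq:q} and the independence of $GP_E$ and
$GP_E^\perp$.

For (b), $q_F$ lies in the affine set whose shortest element is $q_E$, so
$q_F-q_E\perp q_E$. Next, take an orthonormal basis of $F$ that extends one of
$E$. Let $W_0$ be the Schur complement of the $E$ block of
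$\sum_{i\ge1}\zeta_i\zeta_i^\top$ in this basis. Block inversion gives
$\hs_F^2-\hs_E^2=a^\top W_0^{-1}a$, where $a$ is the coordinate vector of
$(P_F-P_E)(f+G^\top q_E)$. By (F3), $W_0$ is standard Wishart with $m-\dim E$
degrees of freedom and is independent of the pair $(a,(P_F-P_E)\xi_E)$. The last
statement in (F3) now gives \eqref{eq:inc}.

For (c), raising the numerator degrees of freedom from $p$ to $2p$ makes the
variable stochastically larger. By the beta--gamma identities,
$\log(1+\chi^2_{2p}/\chi^2_\nu)$ is a sum of independent exponential variables
with rates $\nu/2+i$, $0\le i<p$. It is therefore stochastically at most
$\chi^2_{2p}/\nu$, and (F1) applies.
\end{proof}

\citet{roy} showed that subset selection depends on the metric entropy of the
residualized signals. The next lemma bounds that entropy independently of the
number of variants. Its proof uses the encoding idea of \citet{kw}.

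\begin{lemma}\label{lem:count}
Let $(x_j)$ be finitely many vectors whose Gram matrix has eigenvalues in
$[1/M,M]$, and let $\Pi_L$ project onto the span of $\{x_j:j\in L\}$. Fix a
vector $f$, an integer $\ell\ge1$ and $\epsilon\in(0,1]$, and put
$B=\lceil2M^2/\epsilon^2\rceil$. There is a family of at most $(eB^2)^\ell$
index sets such that every $L$ with $|L|\le\ell$ contains a member $L'$ of the
family with $\|(\Pi_L-\Pi_{L'})f\|\le\epsilon\|f\|$.
\end{lemma}

\begin{proof}
Assume $\|f\|=1$. For every index set $U$ and vector $r$,
\begin{equation}\label{eq:frame}
M^{-1}\|\Pi_Ur\|^2\le\sum_{j\in U}\langle x_j,r\rangle^2\le M\|\Pi_Ur\|^2 .
\end{equation}
Hence $\mathcal N(U)=\{j:\langle x_j,f-\Pi_Uf\rangle^2>\epsilon^2/(2M\ell)\}$
has at most $B\ell$ elements. It is disjoint from $U$. Define
\[
L_0=\emptyset,\qquad L_{i+1}=L_i\cup(L\cap\mathcal N(L_i)),\qquad L'=L_B .
\]
Suppose that $\|(\Pi_L-\Pi_{L'})f\|>\epsilon$. For each $i<B$, the residual
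$r_i=f-\Pi_{L_i}f$ then has $\|\Pi_Lr_i\|>\epsilon$, so
$\sum_{j\in L}\langle x_j,r_i\rangle^2>\epsilon^2/M$. Indices outside
$\mathcal N(L_i)$ contribute at most $\epsilon^2/(2M)$. By \eqref{eq:frame},
\[
\|(\Pi_{L_{i+1}}-\Pi_{L_i})f\|^2=\|\Pi_{L_{i+1}}r_i\|^2
>\epsilon^2/(2M^2)\ge1/B .
\]
These $B$ increments are orthogonal, which contradicts $\|f\|=1$.

To count the sets $L'$, record at step $i$ which elements of $\mathcal N(L_i)$,
listed in increasing order, belong to $L$. The records form a binary string of
length $B^2\ell$ with at most $\ell$ ones, and they determine $L'$. There are at
most $(eB^2)^\ell$ such strings.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{pf:upper}

Positive constants $c,C$ depend only on $M$ and $\eta$. All $o(\cdot)$ terms are
uniform in $S$, and all random inequalities hold on one event whose probability
tends to one. From $h\ge s\tau^2$ and \eqref{eq:signal},
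\begin{equation}\label{eq:ms}
m\ge2(1+\eta)^2s\Lambda ,
\end{equation}
so $\A\in\mathcal S$. For $S\in\mathcal S$, write
\[
T=\A\cup S,\quad K=\A\setminus S,\quad L=S\setminus\A,\quad
k=|K|,\quad l=|L|,\quad d=k+l .
\]
Then $d\le|T|\le3m/(2\Lambda)$. We apply Lemma~\ref{lem:law} to $y=b(\theta)$,
so that $f=R^{1/2}\alpha\in E_\A$ and $\hs_S=\hs_S(\theta)$. We also apply it to
$y=\hat b_X$, writing $f_X=R^{1/2}\beta_X$ and $\hs_{X,S}$. For $U\subseteq T$,
put $D_t(T|U)=m\log\{\hs_T^2(t)/\hs_U^2(t)\}\ge0$.

\medskip\noindent\emph{Step 1: uniform bounds.}
At most $e^{d\Lambda}$ sets have a given $d$, and $|\mathcal S|\le e^{2m}$. For
each $S\ne\A$ we use a bounded number of standard normal vectors of dimension at
most $d$, and of variables $\chi=\chi_{E,F}$ with $F\subseteq E_T$. By (F1) and
a union bound, all these vectors have norm at most $3\sqrt{d\Lambda}$, and
\begin{equation}\label{eq:chi}
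\chi\ge cm,\qquad|\chi/m-1|\le C\bigl(\Lambda^{-1}+\sqrt{d\Lambda/m}\bigr).
\end{equation}

Since $s=o(m)$, equation \eqref{eq:inc} with $E=\{0\}$ gives $\hs_\A/\sigma\to1$
in probability. Since $f\in E_\A$, we have $D_\theta(T|\A)=D^0_{\A,T}$, which
depends on $S$ only through $L$. Lemma~\ref{lem:law}(c) with
$x=l(\Lambda+\log\Lambda)$ and a union bound over $L$ give
\begin{equation}\label{eq:null}
D_\theta(T|\A)\le(2+o(1))l\Lambda,\qquad\text{and hence}\qquad
\hs_S\le\hs_T\le C\sigma .
\end{equation}

For the exposure, the definition of $\gamma$ gives
\[
\|(P_T-P_\A)f_X\|^2=\gamma_L^\top R_{L|\A}^{-1}\gamma_L\le Mlg^2,\qquad
\|(P_\A-P_{\A\cap S})f_X\|^2\le M\|\gamma_K\|^2\le Mkg^2 .
\]
Likewise $\|P_\A f_X\|^2\le Msg^2$. Thus \eqref{eq:inc}, \eqref{eq:ms} and
Assumption~\ref{as:par}(iii) give $\hs_{X,\A}^2\le Cg^2/\Lambda$. For
$U\in\{\A,S\}$, equation \eqref{eq:inc} also gives
$\hs_{X,T}^2-\hs_{X,U}^2\le Cd(g^2+\Lambda\hs_{X,U}^2)/m$. Using this first with
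$U=\A$ and then with $U=S$, we obtain
\begin{equation}\label{eq:X}
\hs_{X,U}^2\le\hs_{X,T}^2\le Cg^2/\Lambda,\qquad
\hs_{X,T}^2-\hs_{X,U}^2\le Cdg^2/m .
\end{equation}
Finally, $\hs_S(t)$ is a norm of the vector $(-t,1)$, so for every $S$
\begin{equation}\label{eq:lip}
|\hs_S(t)-\hs_S|\le|t-\theta|\,\hs_{X,S}.
\end{equation}

\medskip\noindent\emph{Step 2: the initial estimator.}
Put $\Delta=\tilde\theta-\theta$. We show that
\begin{equation}\label{eq:Delta}
|\Delta|\,g\le C\Lambda^{1/4}\sigma .
\end{equation}
By \eqref{eq:qS}, $\|r_\A(\theta)\|^2/\hs_\A^2=\|R^{1/2}\xi_\A\|^2$, whose mean
is at most $\tr R=J$. By Markov's inequality, $(\A,\theta)$ satisfies
\eqref{eq:pilot}. The set $S$ chosen in the first step therefore has $|S|\le s$.

Assume $\Delta\ne0$, and let $\hat R=W/m$. Extend
$\hat R_{SS}^{-1}b_S(\tilde\theta)$ by zeros to a vector $\hat u$, and put
$u=(\alpha-\hat u)/\Delta$. This vector is supported on $T$, and
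Assumption~\ref{as:par}(ii) gives $\|\beta_X-u\|^2\ge Jg^2/M$. The residual
$r_S(\tilde\theta)$, extended by zeros, equals
\[
\{b(\theta)-\hat R\alpha\}-\Delta(\hat b_X-R\beta_X)-\Delta(R\beta_X-\hat Ru).
\]
Moreover, $E\|\hat b_X-R\beta_X\|^2=J\Omega_{XX}$ and
\begin{equation}\label{eq:moment}
E\|b(\theta)-\hat R\alpha\|^2=Jv(\theta)+\frac{Jh+\|R\alpha\|^2}m\le2J\sigma^2 .
\end{equation}
Markov's inequality, \eqref{eq:pilot} and \eqref{eq:null}--\eqref{eq:lip} now
give
\[
|\Delta|\,\|R\beta_X-\hat Ru\|
\le C\sqrt J\bigl(\Lambda^{1/4}\sigma+\Lambda^{-1/4}|\Delta|g\bigr).
\]
So \eqref{eq:Delta} follows once we prove $\|R\beta_X-\hat Ru\|\ge c\sqrt Jg$.

If $s=0$, then $u=0$ and this is immediate. Otherwise let
$\hat I=R^{-1/2}\hat RR^{-1/2}$. As $S$ ranges over sets of size at most $s$,
there are at most $(eJ/s)^s$ spaces $F=E_T+\mathbb Rf_X$, each of dimension at
most $3s$. Apply (F2) with $x^2=2s\log(eJ/s)+\log\Lambda$. The compression of
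$\hat I$ to every such $F$ has eigenvalues in $[(1-\epsilon)^2,(1+\epsilon)^2]$,
where $\epsilon=(\sqrt{3s}+x)/\sqrt m$. By \eqref{eq:ms},
\[
\epsilon\le(1+\eta)^{-1}+o(1),\qquad
\epsilon^2s/J\le C(\log\Lambda)/\Lambda\to0 .
\]
Put $a=R^{1/2}u\in E_T$ and $N=\|f_X-\hat Ia\|$. Taking the inner product of
$f_X-\hat Ia$ with $a$ gives
$(1-\epsilon)^2\|a\|\le N+\|P_Tf_X\|\le N+\sqrt{2Ms}\,g$. Projecting
$f_X-\hat Ia$ onto $F$ then gives
\[
\sqrt Jg/M\le\|f_X-a\|\le N+3\epsilon\|a\|\le CN+o(\sqrt Jg).
\]
Thus $\|R\beta_X-\hat Ru\|\ge N/\sqrt M\ge c\sqrt Jg$, as required.

\medskip\noindent\emph{Step 3: the criterion at the true causal effect.}
We show that every $S\in\mathcal S\setminus\{\A\}$ satisfies
\begin{equation}\label{eq:gap}
D_\theta(T|S)-D_\theta(T|\A)\ge2(1+\eta)(k-l)\Lambda+\eta d\Lambda .
\end{equation}
If $l>8k/\eta$, this follows from \eqref{eq:null} and $D_\theta(T|S)\ge0$.
Assume from now on that $k\ge1$ and $l\le8k/\eta$. It suffices to prove
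\begin{equation}\label{eq:goal}
m\log(\hs_\A^2/\hs_S^2)\ge2(1+\eta)^2k\Lambda-2l\Lambda-o(k\Lambda).
\end{equation}

Define $\delta_S=\|P_S^\perp f\|$, $e_S=P_S^\perp f/\delta_S$ and
$\psi_S=\bar q_S^\top Ge_S\sim N(0,1)$. Because $S\subseteq K^c$, we have
$\delta_S^2\ge\alpha_K^\top R_{K|K^c}\alpha_K\ge k\tau^2$. Equation
\eqref{eq:inc} with $F=E_S+\mathbb Rf\subseteq E_T$ gives
\begin{equation}\label{eq:one}
\hs_{\A\cup S}^2-\hs_S^2\ge(\delta_S+\hs_S\psi_S)^2/\chi_S ,
\qquad\chi_S:=\chi_{E_S,F}.
\end{equation}

For each $K$, apply Lemma~\ref{lem:count} to the columns of
$P_{\A\setminus K}^\perp R^{1/2}$ indexed by $\V$ and to the vector
$P_{\A\setminus K}^\perp f$. Take $\ell=\lceil8k/\eta\rceil$ and
$\epsilon=1/(M\Lambda)$. The Gram matrix is $R_{\V|\A\setminus K}$, whose
eigenvalues lie in $[1/M,M]$, and
$\|P_{\A\setminus K}^\perp f\|\le\sqrt M\|\alpha_K\|\le M\delta_S$. We obtain a
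nonrandom set $S'=(\A\setminus K)\cup L'\subseteq S$ with
\begin{equation}\label{eq:approx}
\|(P_S-P_{S'})f\|\le\delta_S/\Lambda,\qquad
\|e_S-e_{S'}\|\le2/\Lambda,\qquad\delta_{S'}\ge\delta_S .
\end{equation}
For a given $k$, at most $\binom sk\Lambda^{Ck}$ different sets $S'$ occur.

\smallskip\emph{Case 1: $k\le m/\Lambda^2$.}
Here $d\Lambda=o(m)$, so \eqref{eq:chi} and \eqref{eq:null} give
$\chi_S=(1+o(1))m$ and $\hs_S\le(1+o(1))\sigma$. We claim that
\begin{equation}\label{eq:claim}
\delta_S/\hs_S+\psi_S\ge(1+\eta-o(1))\sqrt{2k\Lambda}.
\end{equation}
If $\delta_S/\hs_S\ge6\sqrt{d\Lambda}$, this follows from
$|\psi_S|\le3\sqrt{d\Lambda}$. Otherwise, \eqref{eq:inc} gives
$\hs_S^2-\hs_{S'}^2\le C\hs_S^2d\Lambda/m=o(\hs_S^2)$. By
Lemma~\ref{lem:law}(b), $\|\bar q_S-\bar q_{S'}\|=o(1)$. Now write
\[
\psi_S-\psi_{S'}=(\bar q_S-\bar q_{S'})^\top Ge_S
+\bar q_{S'}^\top G(e_S-e_{S'}).
\]
Apply Lemma~\ref{lem:law}(a) with $E=E_S$ to the first term and with $E=E_{S'}$
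to the second. They are standard normal variables multiplied by
$\|\bar q_S-\bar q_{S'}\|$ and $\|e_S-e_{S'}\|$, respectively. Step~1 therefore
gives $|\psi_S-\psi_{S'}|=o(\sqrt{k\Lambda})$. A union bound over the smaller
family of sets $S'$ gives
\[
\psi_{S'}\ge-\sqrt{2k\log s+Ck\log\Lambda}
\ge-\sqrt{2k\log s}-o(\sqrt{k\Lambda}).
\]
Since $\delta_S/\hs_S\ge(1-o(1))\sqrt k\,\tau/\sigma$ and $\log s\le\Lambda$,
condition \eqref{eq:signal} proves \eqref{eq:claim}. By \eqref{eq:one} and
$k\Lambda=o(m)$, we get $D_\theta(T|S)\ge\{2(1+\eta)^2-o(1)\}k\Lambda$.
Subtracting \eqref{eq:null} proves \eqref{eq:goal}.

\smallskip\emph{Case 2: $k>m/\Lambda^2$.}
By \eqref{eq:ms}, $k\ge s/\Lambda$, so $\binom sk\le(e\Lambda)^k$. There are at
most $\Lambda^{Ck}$ sets $S'$ for a given $k$, and at most
$\Lambda^{Ck}e^{l\Lambda}$ sets $S$ for a given $(k,l)$. Also
$k\log\Lambda=o(m)$. Union bounds using (F1) and Lemma~\ref{lem:law}(c) give
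\begin{gather*}
\psi_{S'}=o(\sqrt{k\Lambda}),\qquad\chi_{S'}=(1+o(1))m,\\
D_\theta(\A\cup S'|\A)=o(k\Lambda),\qquad D^0_{S',S}\le2l\Lambda+o(k\Lambda).
\end{gather*}
Put $\omega=\delta_S^2/(m\sigma^2)$. From \eqref{eq:signal} and
$\delta_S^2\le h$, we have $2(1+\eta)^2k\Lambda/m\le\omega\le1$. Applying
\eqref{eq:one} to $S'$ and using $\hs_{S'}\le C\sigma$ yields
\[
\hs_{S'}^2\le\hs_\A^2\{1+o(\omega)\}-(1-o(1))\delta_S^2/m
=\hs_\A^2\{1-\omega+o(\omega)\}.
\]
Next expand the square in \eqref{eq:inc} for $S'\subseteq S$. By \eqref{eq:chi}
and \eqref{eq:approx}, the terms containing $f$ contribute at most
\[
\frac Cm\Bigl(\frac{\delta_S\,\sigma\sqrt{d\Lambda}}\Lambda
+\frac{\delta_S^2}{\Lambda^2}\Bigr)=o(\omega\sigma^2).
\]
Therefore
\[
\hs_S^2\le e^{D^0_{S',S}/m}\,\hs_{S'}^2+o(\omega\sigma^2)
\le e^{D^0_{S',S}/m}\,\hs_\A^2\{1-\omega+o(\omega)\}.
\]
Since $\log(1-x)\le-x$, we obtain
$m\log(\hs_\A^2/\hs_S^2)\ge(1-o(1))m\omega-D^0_{S',S}$. This proves
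\eqref{eq:goal}, and hence \eqref{eq:gap}.

\medskip\noindent\emph{Step 4: replacing $\theta$ by $\tilde\theta$.}
Let $S\ne\A$, $U\in\{\A,S\}$ and $z=d\Lambda/m\le3/2$. The quantity
$N_U(t)=\{\hs_T^2(t)-\hs_U^2(t)\}^{1/2}$ is a seminorm of $b(t)$. By
\eqref{eq:X}--\eqref{eq:Delta},
\[
|N_U(\tilde\theta)-N_U(\theta)|\le C|\Delta|g\sqrt{d/m}=o(\sigma\sqrt z),\qquad
|\hs_T(\tilde\theta)-\hs_T|=o(\sigma).
\]
Since $\hs_T\ge(1-o(1))\sigma$, the ratio $x_U(t)=N_U(t)/\hs_T(t)$ satisfies
$x_U(\tilde\theta)=(1+o(1))x_U(\theta)+o(\sqrt z)$. Also
$D_t(T|U)=-m\log\{1-x_U(t)^2\}$. On $[0,1)$, the function
$\min\{-\log(1-x^2),10z\}$ has Lipschitz constant $O(\sqrt z)$, and it is
constant beyond a point that is at most $\sqrt{10z}$. Hence
\[
\min\{D_{\tilde\theta}(T|U),10d\Lambda\}
=\min\{D_\theta(T|U),10d\Lambda\}+o(d\Lambda).
\]
By \eqref{eq:null}, $D_\theta(T|\A)\le3d\Lambda$, so the truncation is inactive
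for $U=\A$. The right side of \eqref{eq:gap} is at most $5d\Lambda$, so
\eqref{eq:gap} still holds when $D_\theta(T|S)$ is truncated at $10d\Lambda$. It
follows that
\[
m\log\frac{\hs_\A^2(\tilde\theta)}{\hs_S^2(\tilde\theta)}
\ge2(1+\eta)(|\A|-|S|)\Lambda+(\eta-o(1))d\Lambda .
\]
Thus $\A$ is the unique maximizer in \eqref{eq:select}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}

We hide a few direct effects by correlating their variants slightly with known
invalid variants. Write $v=v(\theta)$, $u=\sqrt{2\log J}$ and
$w=\sqrt{2\log s_0}$, and let $J$ be large.

\medskip\noindent\emph{Construction.}
Fix a set $B$ of $n_B=\lfloor\min(s_0,J/2)/2\rfloor$ variants, and let
$e=\mathbf 1_B/\sqrt{n_B}$. Draw $H$ uniformly among the subsets of $B^c$ of
size $p=\lceil s_0/\log J\rceil$. Then $p\le n_B$ and $n_B+p\le\min(s_0,J/3)$.
Put
\[
a=(1+\eta/8)\tau_0,\qquad b=\frac{\sqrt{h_0}}{1+\eta/8},\qquad
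\rho=\frac{ab}{mv+b^2}.
\]
We have $p\tau_0^2/h_0\le1/\log J+\tau_0^2/h_0\to0$ and
$\rho\le a/b\le n_B^{-1/2}$. In particular, $p\rho^2\to0$.

For independent standard normal $\epsilon_j$, let $R$ be the correlation matrix
of the variables
\[
Z_j=\epsilon_j\quad(j\notin H),\qquad
Z_j=-\rho\,e^\top\epsilon_B+\sqrt{1-\rho^2}\,\epsilon_j\quad(j\in H).
\]
Then $\|R-I\|_{\rm op}\le\rho\sqrt p+p\rho^2\to0$. For every vector $\phi$,
\begin{equation}\label{eq:Rphi}
(R\phi)_B=\phi_B-\rho\,e\sum_{j\in H}\phi_j,\qquad
(R\phi)_j=-\rho\,e^\top(R\phi)_B+(1-\rho^2)\phi_j\quad(j\in H).
\end{equation}
Set $\alpha_j=a/(1-\rho^2)$ on $H$, $\alpha_B=\{b+\rho pa/(1-\rho^2)\}e$, and
$\alpha_j=0$ elsewhere. Then $\A=B\cup H$, $(R\alpha)_B=be$, and
$h=b^2+pa^2/(1-\rho^2)\le h_0$. Every nonzero entry of $\alpha$ is at least $a$,
so $\tau^2\ge\lambda_{\min}(R)a^2\ge\tau_0^2$.

Let $c_0=(\Omega_{XY}-\theta\Omega_{XX})/v$ and
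$\beta_X=g_0R^{-1}\mathbf 1+c_0\alpha$, where
$g_0=\|c_0\alpha\|_\infty+\sqrt{\Omega_{XX}\log J}$ does not depend on $H$. By
\eqref{eq:Rphi}, the entries of $R^{-1}\mathbf 1$ equal
$(1+\rho\sqrt{n_B})/(1-\rho^2)\le3$ on $H$, $1+o(1)$ on $B$, and $1$ on $\V$.
Since $R_{\A\V}=0$ and $R_{\V\V}=I$, we have $\gamma=\beta_X$ and
$g_0\le g\le4g_0$. If $|S|\le s$, then at least $J/3$ indices outside $S$ have
$\alpha_j=0$ and $\beta_{Xj}=g_0$. Hence Assumption~\ref{as:par} holds with
$M=48$, and every $H$ gives a member of the class.

\medskip\noindent\emph{Reduction to independent observations.}
Give the selector the individual panel vectors. The data are then equivalent to
the $(m+2)\times J$ matrix $\mathbf Y$ with rows
\[
\frac{b(\theta)}{\sqrt v},\qquad
\frac{\hat b_X-c_0b(\theta)-g_0\mathbf 1}{\sqrt{\Omega_{XX}-c_0^2v}},\qquad
z_1,\dots,z_m .
\]
The rows are independent and normal with covariance $R$. The first has mean
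$R\alpha/\sqrt v$ and the others have mean zero. The law of the columns
$\mathbf Y_B$ does not depend on $H$. Given these columns, the others are
independent. Their law is $Q_0=N(0,I)$ outside $H$ and $Q_1=N(\mu,(1-\rho^2)I)$
on $H$. By \eqref{eq:Rphi},
\[
\mu=\frac a{\sqrt v}\,\mathbf e_1-\rho\,\mathbf Y_Be
=\frac{a-\rho b}{\sqrt v}\,\mathbf e_1-\rho\zeta,\qquad\zeta\sim N(0,I_{m+2}),
\]
where $\mathbf e_1$ is the first coordinate vector. Our choice of $\rho$ gives
\[
\mu_0^2:=\frac{(a-\rho b)^2}v+m\rho^2=\frac{a^2}{v+b^2/m}
\le(1-\eta/2)^2(u+w)^2 .
\]
The norm $\|\mu\|$ is $\rho$-Lipschitz in $\zeta$, and
$E\|\mu\|^2=\mu_0^2+2\rho^2$. So, with $\eta'=\eta/3$, the event
$\|\mu\|\le(1-\eta')(u+w)$ has probability tending to one. We condition on a
value of $\mathbf Y_B$ in this event; the bounds below are uniform over such
values.

\medskip\noindent\emph{Failure of the Bayes selector.}
The Bayes selector takes the $p$ columns with the largest likelihood ratios
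$dQ_1/dQ_0$. This ratio has a continuous distribution, so it has an upper level
set $\mathcal E$ with $Q_0(\mathcal E)=(\log J)/J$. Success requires that either
no valid column lies in $\mathcal E$ or all columns in $H$ do. Its probability
is therefore at most
\[
\{1-(\log J)/J\}^{J/2}+Q_1(\mathcal E)^p .
\]
It remains to prove $Q_1(\mathcal E)^p\to0$.

Let $\bar Q=N(\mu,I)$. The Neyman--Pearson lemma gives
\begin{equation}\label{eq:NP}
\bar Q(\mathcal E)\le\Phi\bigl(\|\mu\|-\Phi^{-1}(1-J^{-1}\log J)\bigr)
\le\Phi\bigl((1-\eta')w-\eta'u/2\bigr).
\end{equation}
Consider two univariate normal laws with the same mean and variance ratio
$\lambda\to1$. For fixed $r>1$, the $r$th moment of their likelihood ratio is
$\lambda^{(1-r)/2}\{r+(1-r)\lambda\}^{-1/2}=\exp\{O((\lambda-1)^2)\}$. We have
$(m+2)\rho^4\le3\mu_0^2\rho^2=o(\log J)$. H\"older's inequality thus gives, for
every event $\mathcal F$,
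\begin{equation}\label{eq:holder}
Q_1(\mathcal F)\le J^{o(1)}\bar Q(\mathcal F)^{1-1/r},\qquad
\bar Q(\mathcal F)\le J^{o(1)}Q_1(\mathcal F)^{1-1/r}.
\end{equation}
If $w\le\eta'u/4$, then \eqref{eq:NP} gives $\bar Q(\mathcal E)\le J^{-c}$, and
\eqref{eq:holder} gives $Q_1(\mathcal E)\to0$. If $w>\eta'u/4$, then
$s_0\ge J^c$ and
$\bar Q(\mathcal E^c)\ge\Phi(-(1-\eta')w)\ge s_0^{-(1-\eta')}$. Taking
$r=2/\eta'$ in \eqref{eq:holder} gives
$p\,Q_1(\mathcal E^c)\ge J^{-o(1)}s_0^{\eta'/2}\to\infty$. In both cases
$Q_1(\mathcal E)^p\to0$. The Bayes error tends to one, and so does the minimax
error. \qed

\subsection{Proof of Proposition~\ref{prop:fast}}\label{pf:fast}

The ordering of the numbers $|\hat\alpha_j(t)|$ changes at no more than $J^2$
values of $t$. Between these values, the best set $S$ of each size is constant,
and the defining condition is a quadratic inequality in $t$. This proves the
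claim about computation.

We have $J=o(m)$, so (F2) gives $\|\hat R^{-1}\|_{\rm op}=O_p(1)$. Also
$\Omega_{XX}+\beta_X^\top R\beta_X/m\le Cg^2/\Lambda$. By \eqref{eq:moment} and
its analogue for $\hat b_X$,
\[
\|\hat\alpha(\theta)-\alpha\|=O_p(\sqrt J\sigma),\qquad
\|\hat R^{-1}\hat b_X-\beta_X\|=O_p(g\sqrt{J/\Lambda}).
\]
Equation \eqref{eq:inc} with $E=\{0\}$ and $F=\mathbb R^J$ gives
$\hs(\theta)/\sigma\to1$ in probability and
$\hs_{X,\mathbb R^J}=O_p(g/\sqrt\Lambda)$. With probability tending to one,
$(\A,\theta)$ meets the defining condition, so the chosen set has $|S|\le s$.
For $\Delta=\check\theta-\theta$, Assumption~\ref{as:par}(ii) and \eqref{eq:lip}
give
\[
|\Delta|g\sqrt{J/M}\le\|(\alpha-\Delta\beta_X)_{S^c}\|
\le O_p(\Lambda^{1/4}\sqrt J)\bigl(\sigma+|\Delta|g/\sqrt\Lambda\bigr).
\]
Hence $|\Delta|g=O_p(\Lambda^{1/4}\sigma)$ and
$\hs(\check\theta)=(1+o_p(1))\sigma$.

Define the seminorm $N_j(y)=\sqrt m\,|(W^{-1}y)_j|/\sqrt{(W^{-1})_{jj}}$. Then
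$j\in\check\A$ exactly when
$N_j(b(\check\theta))>\sqrt{2(1+\eta)\Lambda}\,\hs(\check\theta)$. By block
inversion, $N_j(y)^2/m$ is the increment \eqref{eq:inc} from $E=E_{\{j\}^c}$ to
$F=\mathbb R^J$. Thus, for $y\sim N(R\phi,vR)$ and uniformly in $j$,
\[
N_j(y)=(1+o_p(1))\bigl|\phi_jR_{j|\{j\}^c}^{1/2}+\hs_{\{j\}^c}\,\xi_j\bigr|,
\qquad\xi_j\sim N(0,1),\qquad\hs_{\{j\}^c}\le\hs_{\mathbb R^J}.
\]
The largest absolute value of any $p$ standard normal variables is at most
$\sqrt{2\log p}+O_p(1)$. For $y=\hat b_X$ this gives
$\max_jN_j(\hat b_X)=O_p(g)$, so replacing $\theta$ by $\check\theta$ changes
each $N_j(b(\theta))$ by $o_p(\sigma\sqrt\Lambda)$, uniformly in $j$. For
$y=b(\theta)$, it gives, together with \eqref{eq:tau} and \eqref{eq:signal},
\[
\max_{j\in\V}N_j(b(\theta))\le(1+o_p(1))\sigma\sqrt{2\Lambda},\qquad
\min_{j\in\A}N_j(b(\theta))\ge(1+\eta-o_p(1))\sigma\sqrt{2\Lambda}.
\]
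Since $1<\sqrt{1+\eta}<1+\eta$, the result follows. \qed

\subsection{Proof of Corollary~\ref{cor:oracle}}\label{pf:oracle}

The selected set equals $\A$ with probability tending to one, so it suffices to
study $\hat\theta_\A$ and $\mathrm{SE}_\A$. Write $\Sigma=R_{\V|\A}$,
$r_X=r_{X,\A}$, $r=r_\A(\theta)$ and
\[
\hat c=\Omega_{XY}-\theta\Omega_{XX}
+\hat b_{X,\A}^\top W_{\A\A}^{-1}b_\A(\theta).
\]
Then $|\hat c|\le\hs_{X,\A}\hs_\A$, and
\begin{equation}\label{eq:ratio}
\hat\theta_\A-\theta=\frac{r_X^\top r-\hat c\,\tr\hat\Sigma_\A}
{\|r_X\|^2-\hs_{X,\A}^2\tr\hat\Sigma_\A}.
\end{equation}
Condition on $(\hat b_{X,\A},\hat b_{Y,\A},W_{\A\A})$. By
Assumption~\ref{as:data} and (F3),
\[
\begin{pmatrix}r_X\\r\end{pmatrix}\sim
N\left(\begin{pmatrix}\gamma_\V\\0\end{pmatrix},
\begin{pmatrix}\hs_{X,\A}^2&\hat c\\\hat c&\hs_\A^2\end{pmatrix}
\otimes\Sigma\right),
\]
and $(m-s)\hat\Sigma_\A$ is an independent Wishart matrix with scale $\Sigma$.
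In particular, $\tr\hat\Sigma_\A-\tr\Sigma=O_p(\sqrt{J/m})$.

Assumption~\ref{as:par}(ii) with $S=\A$ gives $\|\gamma_\V\|\ge c\sqrt Jg$, and
\eqref{eq:X} gives $\hs_{X,\A}=o_p(g)$. Hence
$\|r_X-\gamma_\V\|=o_p(\|\gamma_\V\|)$, and the denominator of \eqref{eq:ratio}
is $(1+o_p(1))\|\gamma_\V\|^2$. The variable $(r_X-\gamma_\V)^\top r$ has
conditional mean $\hat c\,\tr\Sigma$ and conditional variance at most
$2\hs_{X,\A}^2\hs_\A^2\tr(\Sigma^2)$. The numerator of \eqref{eq:ratio} is
therefore $\gamma_\V^\top r+o_p(\sigma\|\gamma_\V\|)$. Its leading term, divided
by $\hs_\A(\gamma_\V^\top\Sigma\gamma_\V)^{1/2}$, is exactly standard normal.

Finally, $\hs_\A/\sigma\to1$ and \eqref{eq:lip} give
$\hs_\A(\hat\theta_\A)/\sigma\to1$ in probability. Also
$r_X^\top\hat\Sigma_\A r_X/(r_X^\top\Sigma r_X)\sim\chi^2_{m-s}/(m-s)$, which
tends to one. This gives the stated form of $\mathrm{SE}_\A^2$, and Slutsky's
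theorem completes the proof. \qed

\end{document}
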